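\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\la}{\lambda}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\blah}{\widehat{\boldsymbol{\lambda}}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\uw}{\underline{w}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\RR}{\mathrm{R}}
\newenvironment{pf}[1]{\par\bigskip\noindent{\bf #1.}\ \ }{\hfill$\Box$\par\bigskip}

\begin{document}
\title{Minimax and Admissible Estimation for Stratified Count Data on General Hierarchies}
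\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of Poisson means under standardized squared error loss when independent aggregated counts are available at the nodes of a tree. The depth and the branching are arbitrary, as are the exposures, provided that every cell receives the same total exposure. We find the exact minimax risk for every choice of weights in the loss, together with one estimator that attains it for all weights. For equal weights, a closed-form generalized Bayes estimator is shown to be admissible and minimax. It dominates the maximum likelihood estimator under a condition that always holds for unit exposures. This extends a theorem of Hamura from one aggregated count to a whole hierarchy. We also construct proper Bayes minimax estimators, even for two cells, and show that the underlying information bound need not be attainable when strata overlap.

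\medskip\noindent
{\it Key words and phrases:} admissibility, aggregated data, Dirichlet-tree prior, dominance, minimaxity.
\end{abstract}

\section{Introduction}

For $m\ge2$ independent Poisson counts, Clevenson and Zidek (1975) showed that the usual estimator of the means is inadmissible under standardized squared error loss. Bayes minimax estimators and admissibility in this model were studied further by Ghosh and Parsian (1981), Johnstone (1984), Stoltenberg and Hjort (2019) and Hamura and Kubokawa (2020). Hara and Takemura (2004, 2005) treated log-linear structures. In those papers, the data consist of counts for the individual cells.

Hamura (2021) added independent counts for unions of cells. For $X_i\sim\Po(\la_i)$, $i=1,\dots,m$, and a single aggregate $Y\sim\Po(\sum_i\la_i)$, he proved that the minimax risk is $m-1/2$. He also gave an admissible minimax estimator that dominates the maximum likelihood (ML) estimator. For larger hierarchies, his results concern domination only. With several groups of cells, his Theorem 3.1 shows that the shrinkage estimator improves on the ML estimator under conditions that require at least four cells per group and limit the number of groups. Deeper hierarchies are treated under entropy losses, with balanced branching and unit exposures. Later, Hamura (2022a, 2022b) obtained domination results for multinomial and hypergeometric data with one level of aggregation. To our knowledge, the exact minimax risk in the Poisson problem has not been determined beyond a single aggregate.

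In this paper, we determine it for every tree. Specifically, suppose that a count with exposure $r_v$ is observed at each node $v$ and that all cells have the same total exposure. Let $s_v$ be the exposure accumulated from a cell up to $v$. If the loss gives weight $w_\ell$ to cell $\ell$, then the minimax risk is
\[
\sum_{\text{cells }\ell}\frac{w_\ell}{r_\ell}-\sum_{\text{strata }v}\Big(\frac1{s_v-r_v}-\frac1{s_v}\Big)\min_{\ell\text{ in }v}w_\ell ,
\]
and it is attained by an estimator that does not depend on the weights. For equal weights, we prove that the natural extension of Hamura's estimator is admissible and minimax on every such tree. With unit exposures it always dominates the ML estimator. In his model with several groups, this holds for any number of groups of size at least two.

With a single aggregate and equal weights, the relevant risks depend only on $\sum_i\la_i$ and can be computed directly. This is no longer so on a tree. We instead condition on the total count in each subtree and find systems of inequalities that are preserved by two operations: merging sibling subtrees, and adding the count of their parent.

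Section \ref{sec:results} describes the model and states the results on domination, minimaxity and admissibility. Section \ref{sec:ext} deals with proper priors and with overlapping strata. The Appendix contains all proofs and an example concerning the condition for domination.

\section{Main Results}\label{sec:results}
\subsection{The problem}

Consider a finite tree with root $o$, set of leaves $\Lc$ and set of internal nodes $\Ic$. Let $m=|\Lc|\ge2$, and suppose that each $v\in\Ic$ has $k_v\ge2$ children. We write $u\prec v$ if $u$ is a proper descendant of $v$, and put $\Lc_v=\{\ell\in\Lc:\ell\preceq v\}$. The unknown parameter is $\bla=(\la_\ell)_{\ell\in\Lc}\in(0,\infty)^m$. The data $\X=(X_v)$ are independent variables
\[
X_v\sim\Po(r_v\la_v),\qquad \la_v=\sum_{\ell\in\Lc_v}\la_\ell ,
\]
one for each node. The known exposures satisfy $r_\ell>0$ for leaves and $r_v\ge0$ for internal nodes, so a stratum may be unobserved. We assume that
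\begin{equation}\label{eq:A}
s=\sum_{v\succeq\ell}r_v\quad\text{does not depend on }\ell\in\Lc .
\end{equation}
This holds, for example, if the data come from several surveys of arbitrary sizes, each covering the whole population and each reporting on a partition into nodes of the tree. A node with only one child can be merged with that child by adding counts and exposures, so the requirement $k_v\ge2$ loses no generality.

By (\ref{eq:A}), the sum $s_v=\sum_{\ell\preceq u\preceq v}r_u$ is the same for all $\ell\in\Lc_v$. For $v\in\Ic$, let $t_v=s_v-r_v$, which equals $s_c$ for every child $c$ of $v$. Then
\[
S_v=\sum_{u\preceq v}X_u\sim\Po(s_v\la_v),\qquad T_v=S_v-X_v\sim\Po(t_v\la_v).
\]
For weights $\bw=(w_\ell)\in[0,\infty)^m$, the risk of an estimator $\bde=(\delta_\ell)$ is
\[
R_{\bw}(\bde,\bla)=E_{\bla}\Big[\sum_{\ell\in\Lc}w_\ell\frac{(\delta_\ell-\la_\ell)^2}{\la_\ell}\Big].
\]
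We write $R$ when all weights equal one. Unequal weights arise when the targets are rates $\la_\ell/n_\ell$ for known population sizes $n_\ell$: the standardized loss for the rates corresponds to $w_\ell=1/n_\ell$. By convexity, it suffices to consider nonrandomized estimators.

\subsection{Shrinkage estimators}

Let $\mu=s\la_o$, and let $\theta_c=\la_c/\la_v$ when $c$ is a child of $v$. The likelihood is proportional to
\begin{equation}\label{eq:lik}
\mu^{S_o}e^{-\mu}\prod_{c\ne o}\theta_c^{S_c}.
\end{equation}
We consider the estimators $\blah^{\ML}$, $\blah^{\RR}$ and $\blah$ with components
\[
\hat\la^{\ML}_\ell=\frac{X_\ell}{s}\prod_{v\succ\ell}\frac{S_v}{T_v},\qquad
\hat\la^{\RR}_\ell=\frac{X_\ell}{s}\prod_{v\succ\ell}\frac{S_v+1}{T_v+1},\qquad
\hat\la_\ell=\frac{X_\ell}{s}\prod_{v\succ\ell}\frac{S_v}{T_v+k_v-1}.
\]
The first is the ML estimator. Following Hamura (2021), we set $\hat\la^{\ML}_\ell=0$ whenever $X_\ell=0$. The second modifies each ratio in the manner of the capture--recapture estimator of Chapman (1951).

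The third is generalized Bayes. Give the vectors $(\theta_c:c\text{ a child of }v)$, $v\in\Ic$, independent uniform distributions on their simplices. This is a Dirichlet-tree prior (Dennis 1991); see Ng et al.\ (2009) for related priors for incomplete categorical data. Independently, give $\mu$ a possibly improper density $\pi$. Define $\hat\theta_{\ell|\ell}=1$ and
\begin{equation}\label{eq:thetahat}
\hat\theta_{\ell|v}=\frac{S_c}{T_v+k_v-1}\,\hat\theta_{\ell|c},\qquad \ell\in\Lc_c,\quad c\text{ a child of }v .
\end{equation}
The Bayes estimate of $\la_\ell$ is $1/E[1/\la_\ell\mid\X]$, which is zero if $X_\ell=0$. By (\ref{eq:lik}), it equals
\begin{equation}\label{eq:bayes}
\hat\la^{g}_\ell=\frac{g(S_o)}{s}\,\hat\theta_{\ell|o},\qquad
g(n)=\frac{\int_0^\infty\mu^ne^{-\mu}\pi(\mu)\,d\mu}{\int_0^\infty\mu^{n-1}e^{-\mu}\pi(\mu)\,d\mu}\quad(n\ge1),\qquad g(0)=0 .
\end{equation}
The choice $\pi=1$ gives $g(n)=n$ and $\blah^g=\blah$. In the models of Sections 2 and 3.1 of Hamura (2021), $\blah$ is the shrinkage estimator proposed there.

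\subsection{Risk comparisons}

For each node $v$, let $\omega_v=s_v^{-1}\sum_{\ell\in\Lc_v}r_\ell$.

\begin{thm}\label{thm:dom}
Let all weights equal one.
\begin{itemize}
\item[\rm(i)] Suppose that $\omega_v\ge1$ for every $v\in\Ic\setminus\{o\}$. Then $R(\blah,\bla)<R(\blah^{\ML},\bla)$ for all $\bla$.
\item[\rm(ii)] Suppose that no node has exactly one leaf among its children and that $r_v>0$ for some $v\in\Ic$. Then $R(\blah^{\RR},\bla)<R(\blah^{\ML},\bla)$ for all $\bla$.
\end{itemize}
\end{thm}

The condition in (i) does not involve $r_o$, and it is empty for a single aggregate. It holds if all leaves have the same depth, $r_\ell=1$ for the leaves, and $r_v\le1$ for $v\in\Ic\setminus\{o\}$. Indeed, a non-root node of height $h$ then has $\omega_v\ge2^h/(h+1)\ge1$. This includes the sampling schemes of Hamura (2021) whenever each stratum has at least two children, and no balance is needed. Proposition \ref{prp:sharp} shows that the constant $1$ in (i) cannot be replaced by a number below $1/4$. Part (ii) allows aggregated exposures of any size, and its condition on the tree holds whenever all leaves have the same depth.

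\subsection{Minimaxity}

Let $\uw_v=\min_{\ell\in\Lc_v}w_\ell$ and
\begin{equation}\label{eq:M}
M(\bw)=\sum_{\ell\in\Lc}\frac{w_\ell}{r_\ell}-\sum_{v\in\Ic}\Big(\frac1{t_v}-\frac1{s_v}\Big)\uw_v .
\end{equation}
For unit weights, this becomes
\[
M=\frac1s+\sum_{v\in\Ic}\frac{k_v-1}{t_v}.
\]
The diagonal entries of the Fisher information matrix are $I_{\ell\ell}(\bla)=\sum_{v\succeq\ell}r_v/\la_v$.

\begin{lem}\label{lem:lower}
Every estimator $\bde$ satisfies
\[
\sup_{\bla}R_{\bw}(\bde,\bla)\ge\sup_{\bla}\sum_{\ell\in\Lc}\frac{w_\ell}{\la_\ell I_{\ell\ell}(\bla)}\ge M(\bw).
\]
\end{lem}

This bound comes from large values of $\bla$. Our main theorem shows that it can be met over the whole parameter space.

\begin{thm}\label{thm:minimax}
For every tree and all exposures satisfying (\ref{eq:A}), the following hold.
\begin{itemize}
\item[\rm(i)] For every $\bw\in[0,\infty)^m$,
\[
\inf_{\bde}\sup_{\bla}R_{\bw}(\bde,\bla)=\sup_{\bla}R_{\bw}(\blah^{\RR},\bla)=M(\bw).
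\]
\item[\rm(ii)] For all $\bla$, we have $R(\blah,\bla)<M$. Hence $\blah$ is minimax for unit weights.
\end{itemize}
\end{thm}

For a single aggregate with unit exposures, we recover $M=m-1/2$. If the cells form $k$ groups, with unit exposure for cells and groups, then $M=m-k/2$. A further unit-exposure count for the whole population lowers this to $m-k/2-1/6$. For the unit-exposure hierarchy with branching numbers $n_1,\dots,n_D$ in Section 4 of Hamura (2021),
\[
M=n_1\cdots n_D-\sum_{d=0}^{D-1}\frac{n_1\cdots n_d}{(D-d)(D-d+1)}.
\]
Taking weights in $\{0,1\}$ shows that $\blah^{\RR}$ is minimax for every subset of the cells at once.

\subsection{Admissibility}

The last property is proved by Blyth's method, as in Hamura (2021). We reduce the argument to the total $\mu$, an idea found in Johnstone (1984) and Stoltenberg and Hjort (2019), and use logarithmic cutoffs of the type used by Brown and Hwang (1982).

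\begin{thm}\label{thm:adm}
The estimator $\blah$ is admissible for every $\bw\in(0,\infty)^m$. In particular, it is admissible and minimax for unit weights.
\end{thm}

We do not claim that $\blah$ is minimax for unequal weights or that $\blah^{\RR}$ is admissible. Exposures violating (\ref{eq:A}) are not covered. Nor do we extend Hamura's comparisons with the flat-prior and Clevenson--Zidek estimators.

\section{Extensions}\label{sec:ext}
\subsection{Proper priors}

Let $K=sM-1=\sum_{v\in\Ic}(k_v-1)s/t_v$. Then $K\ge m-1$, with equality only when no aggregate is observed. We use a mixture of exponential priors for $\mu$, in the spirit of Clevenson and Zidek (1975) and Ghosh and Parsian (1981). For $1<\eta<\gamma+1$, let $u\sim\mathrm{Beta}(\gamma+1-\eta,\eta-1)$, and given $u$ let $\mu$ be exponential with rate $(1-u)/u$. The marginal probability of $S_o=n$ is $E[(1-u)u^n]$, which is proportional to $\Gamma(n+\gamma+1-\eta)/\Gamma(n+\gamma+1)$. Thus (\ref{eq:bayes}) gives the proper Bayes estimator
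\[
\blah^{(\eta,\gamma)}=\Big(1-\frac{\eta}{S_o+\gamma}\Big)\blah .
\]

\begin{thm}\label{thm:proper}
Suppose that $\gamma\ge6$, $\eta>1$ and
\begin{equation}\label{eq:eta}
\frac1\eta\ge\frac1{\sqrt K}+\frac1{\gamma+1}.
\end{equation}
Then $\blah^{(\eta,\gamma)}$ is admissible and minimax for unit weights. Such $\eta$ and $\gamma$ exist whenever $m\ge3$, and also when $m=2$ and $r_o>0$.
\end{thm}

The classical constructions without aggregates require $m\ge3$. Here an aggregate with any positive exposure makes two cells enough. For $m=2$ and unit exposures, one can take $\gamma=6$ and $\eta=7/6$.

\subsection{Overlapping strata}

By Theorem \ref{thm:minimax}, the information bound of Lemma \ref{lem:lower} is exact for nested strata. Without nesting, the minimax risk can exceed even the full Cram\'er--Rao bound by an arbitrarily large factor.

\begin{prp}\label{prp:overlap}
Suppose that we observe independent variables $X_i\sim\Po(\la_i)$, $1\le i\le m$, and $X_{ij}\sim\Po(r(\la_i+\la_j))$, $1\le i<j\le m$. Let $I(\bla)$ be the Fisher information matrix. Then, for every $r>0$,
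\[
\sup_{\bla}\sum_{i=1}^m\frac{\{I(\bla)^{-1}\}_{ii}}{\la_i}\le1+\frac{2(m-1)}{r+2},
\qquad\text{whereas}\qquad
\inf_{\bde}\sup_{\bla}R(\bde,\bla)\ge\frac me .
\]
\end{prp}

The two quantities are already separated when $m=3$ and $r=40$.

\section{Appendix}
\subsection{Preliminaries}

We fix $\bla$ and argue by induction from the leaves to the root. At an internal node $v$, write
\[
a=k_v-1,\qquad p=t_v/s_v,\qquad q=1-p,
\]
and let $c$ range over the children of $v$. Given $S_v=n$, we have $T_v\sim\Bin(n,p)$. Given $T_v=j$, the vector $(S_c)_c$ is multinomial with probabilities $(\theta_c)_c$, whatever the value of $X_v$. Given also $(S_c)_c$, the counts in the subtree of $c$ have their conditional law given $S_c$.

A sequence with subscript $v$ will be a conditional expectation given $S_v=n$. Its counterpart given $T_v=j$ will carry the subscript $*$. We use the variables
\[
B\sim\Bin(n,p),\quad J\sim\Bin(n+1,p),\quad B_c\sim\Bin(j,\theta_c),\quad B_c'\sim\Bin(j-1,\theta_c),
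\]
the last only for $j\ge1$. Sequences are extended by zero to negative arguments, and $\nabla f(n)=f(n)-f(n-1)$. For $j\ge1$,
\begin{align}
E[B_cf(B_c)]&=j\theta_cE[f(B_c'+1)],\label{eq:b1}\\
E[f(B_c)]&=\theta_cE[f(B_c'+1)]+(1-\theta_c)E[f(B_c')],\label{eq:b2}\\
j\{E[f(B_c)]-E[f(B_c')]\}&=E[B_c\nabla f(B_c)].\label{eq:b3}
\end{align}
The same identities hold with $(J,B,n+1,p)$ in place of $(B_c,B_c',j,\theta_c)$. In particular,
\begin{equation}\label{eq:T}
(\Tc f)(n):=(n+1)E\Big[\frac{f(B)}{B+1}\Big]=\frac1pE[f(J-1)].
\end{equation}
Binomial laws increase stochastically with the number of trials, so $\Tc$ preserves the class of nonnegative nondecreasing sequences. Also, $0\le f\le C$ implies $0\le\Tc f\le C/p$.

By the covariance inequality we mean $E[f_1(Z)f_2(Z)]\le E[f_1(Z)]E[f_2(Z)]$ for nondecreasing $f_1$ and nonincreasing $f_2$. Finally, we abbreviate $S=S_o\sim\Po(\mu)$ and recall the identity (Hudson 1978)
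\begin{equation}\label{eq:hudson}
E[f(S)]/\mu=E[f(S+1)/(S+1)]\qquad\text{if }f(0)=0 .
\end{equation}
All sequences below grow at most polynomially, so the expectations are finite.

\paragraph{Estimated proportions.}
Let $\theta_{\ell|v}=\la_\ell/\la_v$ and
\[
P_v(n)=E\Big[\sum_{\ell\in\Lc_v}\hat\theta_{\ell|v}\Bigm|S_v=n\Big],\qquad
Q_v(n)=E\Big[\sum_{\ell\in\Lc_v}\frac{\hat\theta_{\ell|v}^2}{\theta_{\ell|v}}\Bigm|S_v=n\Big],\qquad
\rho_v=Q_v-2P_v+1 .
\]
Define $P_*,Q_*,\rho_*$ by conditioning on $T_v=j$ instead. Since $\hat\theta_{\ell|v}$ does not involve $X_v$, we have $P_v(n)=E[P_*(B)]$, and likewise for $Q$ and $\rho$.

A check mark denotes the ML version. Thus $\check\theta_{\ell|v}$ is defined by (\ref{eq:thetahat}) with denominator $T_v$ and $0/0=0$, and it gives rise to $\check P,\check Q,\check\rho$. Put $\Delta=\check P-P$, and note that $0\le P\le\check P\le1$. The sequences $P,Q,\check P,\check Q$ equal one at a leaf, and their starred versions vanish at $j=0$.

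For real numbers $x$ and $\theta>0$, and $\rho=Q-2P+1$,
\begin{equation}\label{eq:alg}
\frac{x^2}{\theta}Q-2xP+\theta=\frac{(x-\theta)^2}{\theta}+\frac{x^2}{\theta}\rho+2x(1-P)\Big(1-\frac x\theta\Big).
\end{equation}
Let $x_c=B_c/(j+a)$. Then $E[1-x_c/\theta_c]=a/(j+a)$ and $\sum_cE[(x_c-\theta_c)^2]/\theta_c=a/(j+a)$. Hence
\begin{equation}\label{eq:rho}
\rho_*(j)=\frac a{j+a}+\sum_cE\Big[\frac{x_c^2}{\theta_c}\rho_c(B_c)+2x_c\{1-P_c(B_c)\}\Big(1-\frac{x_c}{\theta_c}\Big)\Big].
\end{equation}
At the root, (\ref{eq:alg}) gives
\begin{equation}\label{eq:root}
sR(\blah^g,\bla)=E\Big[\frac{\{g(S)-\mu\}^2}{\mu}+\frac{g(S)^2}{\mu}\rho_o(S)+2g(S)\{1-P_o(S)\}\Big(1-\frac{g(S)}\mu\Big)\Big].
\end{equation}
The same formula with $g(n)=n$ and with $\check\rho_o,\check P_o$ gives $sR(\blah^{\ML},\bla)$.

\begin{lem}\label{lem:mono}
The sequences $\check P(n)$, $(n+1)\Delta(n)$ and $(n+1)\{1-P(n)\}$ are nonnegative and nondecreasing, with subscript $v$ or $*$.
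\end{lem}

\begin{pf}{Proof}
At a leaf they equal $1$, $0$ and $0$. At an internal node, $\check P_*(0)=0$ and
\begin{align}
\check P_*(j)&=\sum_c\theta_cE[\check P_c(B_c'+1)]\qquad(j\ge1),\label{eq:Pcheck}\\
(j+a)\Delta_*(j)&=a\check P_*(j)+\sum_cE[B_c\Delta_c(B_c)],\nonumber\\
(j+a)\{1-P_*(j)\}&=a+\sum_cE[B_c\{1-P_c(B_c)\}].\label{eq:P}
\end{align}
Since $n/(n+1)$ increases, the induction hypothesis makes the right-hand sides nonnegative and nondecreasing. The factor $(j+1)/(j+a)$ is also nondecreasing, which proves the claim for $*$. To pass to $v$, use $\check P_v(n)=E[\check P_*(B)]$ for the first sequence and apply $\Tc$ to the other two.
\end{pf}

\paragraph{Estimated counts.}
For $\blah^{\RR}$, define
\[
N_{\ell|v}=X_\ell\prod_{\ell\prec u\preceq v}\frac{S_u+1}{T_u+1},\qquad \beta_v=\sum_{\ell\in\Lc_v}w_\ell\theta_{\ell|v}\ge\uw_v ,
\]
\[
F_v(n)=E\Big[\sum_{\ell\in\Lc_v}w_\ell\frac{N_{\ell|v}^2}{\theta_{\ell|v}}\Bigm|S_v=n\Big],\qquad
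G_v(n)=E\Big[\sum_{\ell\in\Lc_v}w_\ell N_{\ell|v}\Bigm|S_v=n\Big].
\]
To define $F_*$ and $G_*$, omit the factor $u=v$ from $N_{\ell|v}$ and condition on $T_v=j$. Put $\beta_*=\beta_v$. For either subscript, let
\begin{align*}
U(n)&=\frac{F(n+1)}{n+1}-2G(n)+n\beta, & b(n)&=(n+1)\beta-G(n),\\
H(n)&=F(n)-2(n+1)G(n)+(n+1)^2\beta, & A(n)&=b(n)+n\nabla b(n),
\end{align*}
and $h(n)=H(n)/(n+1)$. Thus $H\ge0$ is the conditional mean of $\sum_\ell w_\ell\{N_\ell-(n+1)\theta_{\ell|v}\}^2/\theta_{\ell|v}$, where $N_\ell$ is the estimated count in question. The factor omitted in the starred version is $(n+1)/(T_v+1)$, so
\begin{equation}\label{eq:thin}
h_v=\Tc h_*,\qquad b_v=\Tc b_* .
\end{equation}
By (\ref{eq:hudson}),
\begin{equation}\label{eq:rootU}
sR_{\bw}(\blah^{\RR},\bla)=E[U_o(S)].
\end{equation}
The checked versions are defined from $S_v\check\theta_{\ell|v}$, and from $T_v\check\theta_{\ell|v}$ in the starred case. Then (\ref{eq:rootU}) holds for $\blah^{\ML}$ with $\check U_o$.

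\begin{lem}\label{lem:id}
The following identities hold with or without check marks. For either subscript and $n\ge0$,
\begin{equation}\label{eq:UH}
nU(n-1)=H(n)-2A(n)+(n+1)\beta .
\end{equation}
For $j\ge0$, with the term containing $B_c'$ omitted when $j=0$,
\begin{align}
U_*(j)&=\sum_cE[U_c(B_c)],\qquad b_*(j)=\sum_c\{E[b_c(B_c)]-(1-\theta_c)\beta_c\},\label{eq:Ub}\\
H_*(j)&=\sum_c\big(E[H_c(B_c)]+(1-\theta_c)\{jE[U_c(B_c')]-\beta_c\}\big).\label{eq:H}
\end{align}
\end{lem}

\begin{pf}{Proof}
Since $F(0)=G(0)=0$, substitution of the definitions gives (\ref{eq:UH}). We have
\[
F_*(j)=\sum_c\frac{E[F_c(B_c)]}{\theta_c},\qquad G_*(j)=\sum_cE[G_c(B_c)],\qquad \beta_*=\sum_c\theta_c\beta_c .
\]
By (\ref{eq:b1}), $F_*(j+1)/(j+1)=\sum_cE[F_c(B_c+1)/(B_c+1)]$, and (\ref{eq:Ub}) follows. By (\ref{eq:b3}), $A_*(j)=\sum_c\{E[A_c(B_c)]-(1-\theta_c)\beta_c\}$. Therefore (\ref{eq:UH}) and (\ref{eq:b1}) yield
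\begin{align*}
H_*(j)&=\sum_c\{jE[U_c(B_c')]+2E[A_c(B_c)]-2(1-\theta_c)\beta_c-(j+1)\theta_c\beta_c\},\\
E[H_c(B_c)]&=j\theta_cE[U_c(B_c')]+2E[A_c(B_c)]-(j\theta_c+1)\beta_c .
\end{align*}
Summing the second line over $c$ and subtracting gives (\ref{eq:H}).
\end{pf}

\subsection{Proofs}

\begin{pf}{Proof of Theorem \ref{thm:dom}}
By (\ref{eq:b1}), for $j\ge1$,
\begin{equation}\label{eq:Qcheck}
j\check Q_*(j)=\sum_cE[(B_c'+1)\check Q_c(B_c'+1)].
\end{equation}

For part (i), put $\Psi=2\check P-P=\check P+\Delta$ and, for $n\ge0$, $W(n)=(n+1)\check Q(n+1)-n\Psi(n)$. We prove by induction that
\begin{equation}\label{eq:ind1}
\check Q_v\ge\Psi_v,\qquad \check\rho_v\ge\rho_v,\qquad\text{and, if }v\ne o,\quad W_v(n)\ge1+\frac{\omega_v-1}{n+1}.
\end{equation}
At a leaf, $\omega_v=1$ and all three are equalities. Assume (\ref{eq:ind1}) for the children of $v$. In particular, $W_c\ge1$.

\medskip\noindent{\it First inequality.} By the definitions,
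\begin{equation}\label{eq:Psi}
\sum_cE[B_c\Psi_c(B_c)]=2j\check P_*(j)-(j+a)P_*(j)=j\Psi_*(j)-aP_*(j).
\end{equation}
Combine this with (\ref{eq:Qcheck}) and (\ref{eq:b2}). Since $\sum_c(1-\theta_c)=a$, we get, for $j\ge1$,
\begin{align}
j(\check Q_*-\Psi_*)(j)&=\sum_cE\big[\theta_c(B_c'+1)(\check Q_c-\Psi_c)(B_c'+1)+(1-\theta_c)W_c(B_c')\big]-aP_*(j)\nonumber\\
&\ge a\{1-P_*(j)\}\ge\Delta_*(j).\label{eq:gap}
\end{align}
As $P_*(j)\le j/(j+a)<1$, it follows that $\check Q_*(j)>\Psi_*(j)$ for $j\ge1$. Both sides vanish at $j=0$. Averaging over $B$ gives $\check Q_v\ge\Psi_v$.

\medskip\noindent{\it Second inequality.} Let $j\ge1$ and $\kappa=j/(j+a)$, and suppress the argument $j$. The quantity $\rho^\kappa=\kappa^2\check Q_*-2\kappa\check P_*+1$ is given by (\ref{eq:rho}) with $\check\rho_c,\check P_c$ in place of $\rho_c,P_c$. The induction hypothesis, Lemma \ref{lem:mono} and the covariance inequality show that
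\[
\rho_*-\rho^\kappa\le2\sum_cE\Big[x_c\Delta_c(B_c)\Big(1-\frac{x_c}{\theta_c}\Big)\Big]\le2(1-\kappa)(\kappa\check P_*-P_*).
\]
On the other hand, $\check\rho_*-\rho^\kappa=(1-\kappa)\{(1+\kappa)\check Q_*-2\check P_*\}$. Hence
\[
\check\rho_*-\rho_*\ge(1-\kappa)\{(1+\kappa)(\check Q_*-\Psi_*)+(1-\kappa)P_*\}>0 .
\]
Since $\check\rho_*(0)=\rho_*(0)$, we obtain $\check\rho_v(n)\ge\rho_v(n)$, strictly for $n\ge1$.

\medskip\noindent{\it Third inequality.} Let $v\ne o$ and $\Omega=\sum_c\omega_c=\omega_v/p$. Use (\ref{eq:Qcheck}) at $j+1$ and (\ref{eq:Psi}), and then the bounds $B_c\le j$, $\omega_c\ge1$ and $P_*(j)\le j/(j+1)$. This gives
\begin{equation}\label{eq:Wstar}
W_*(j)=\sum_cE[W_c(B_c)]-aP_*(j)\ge k_v+\frac{\Omega-k_v}{j+1}-\frac{aj}{j+1}=1+\frac{\Omega-1}{j+1}.
\end{equation}
Next, (\ref{eq:b1}) and (\ref{eq:b2}) for $J$ yield
\begin{align*}
W_v(n)&=(n+1)E[p\check Q_*(B+1)+q\check Q_*(B)]-nE[\Psi_*(B)],\\
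E[W_*(J-1)]&=(n+1)pE[\check Q_*(B+1)-\Psi_*(B)]+E[p\Psi_*(B)+q\Psi_*(B-1)].
\end{align*}
Subtracting, we have
\[
W_v(n)-E[W_*(J-1)]=qE\big[(n+1)(\check Q_*-\Psi_*)(B)+\nabla\Psi_*(B)\big].
\]
The integrand vanishes at $B=0$. For $j\ge1$, Lemma \ref{lem:mono} and (\ref{eq:gap}) give
\[
\nabla\Psi_*(j)\ge\nabla\Delta_*(j)\ge-\Delta_*(j)/j\ge-(\check Q_*-\Psi_*)(j),
\]
so the integrand is nonnegative. Since $\Omega-1=q/p+(\omega_v-1)/p$, (\ref{eq:Wstar}) now implies
\[
W_v(n)\ge\Pr(J\ge1)+\frac qp\Pr(J=1)+\frac{\omega_v-1}{p}\,\frac{\Pr(J\ge1)}{n+1}.
\]
Here $(q/p)\Pr(J=1)=(n+1)q^{n+1}\ge\Pr(J=0)$ and $\Pr(J\ge1)\ge p$. This completes the induction.

\medskip
Finally, (\ref{eq:root}) gives
\[
s\{R(\blah,\bla)-R(\blah^{\ML},\bla)\}=E\Big[\frac{S^2}\mu(\rho_o-\check\rho_o)(S)\Big]+2E\Big[S\Delta_o(S)\Big(1-\frac S\mu\Big)\Big].
\]
The first term is negative. The second is nonpositive by Lemma \ref{lem:mono} and the covariance inequality. This proves part (i).

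\medskip
For part (ii), we first show that at every internal node
\begin{equation}\label{eq:QP}
j\check Q_*(j)\ge(j+1)\check P_*(j),\qquad n\check Q_v(n)\ge(n+1)\check P_v(n).
\end{equation}
Both are trivial at zero, and the second follows from the first because $B\le n$. For $j\ge1$, by (\ref{eq:Qcheck}) and (\ref{eq:Pcheck}), the difference $j\check Q_*(j)-(j+1)\check P_*(j)$ is the sum over $c$ of
\[
E[(B_c'+1)\check Q_c(B_c'+1)]-E[B_c\check P_c(B_c)]-\theta_cE[\check P_c(B_c'+1)].
\]
For an internal child, this is nonnegative by induction, because $n\check P_c(n)$ is nondecreasing and $B_c'+1$ is stochastically larger than $B_c$. For a leaf it equals $1-2\theta_c$. There are either no leaf children or at least two, so their total contribution is nonnegative. This proves (\ref{eq:QP}).

We now claim that at every node $\check H_v\ge H_v$ and that $b_v-\check b_v$ is nonnegative and nondecreasing. By (\ref{eq:UH}), the claim implies
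\begin{equation}\label{eq:Udiff}
n(\check U_v-U_v)(n-1)\ge2(b_v-\check b_v)(n)\ge0 .
\end{equation}
The claim is trivial at a leaf. If it holds for the children of $v$, then it holds for $*$ by (\ref{eq:Ub}), (\ref{eq:H}) and (\ref{eq:Udiff}). By (\ref{eq:thin}), it remains to show that $\check h_v\ge\Tc\check h_*$ and that $\Tc\check b_*-\check b_v$ is nonnegative and nondecreasing. With $y=n/(n+1)$ and $z=B/(B+1)\le y$, the definitions give
\begin{align*}
(\check h_v-\Tc\check h_*)(n)&=(n+1)E\big[(y-z)\{(y+z)\check Q_*(B)-2\check P_*(B)\}\big],\\
(\Tc\check b_*-\check b_v)(n)&=E\Big[\frac{n-B}{B+1}\check P_*(B)\Big]=\frac qpE[\check P_*(B-1)].
\end{align*}
The first is nonnegative by (\ref{eq:QP}). The second is nonnegative and nondecreasing by Lemma \ref{lem:mono}. Thus the claim holds.

We always have $\hat\la_\ell^{\RR}\le\hat\la_\ell^{\ML}$, with strict inequality if $X_\ell\ge1$ and $X_v\ge1$ for some $v\succ\ell$. By assumption, this has positive probability for some $\ell$. Hence $b_o(n)>\check b_o(n)$ for some $n\ge1$. Part (ii) follows from (\ref{eq:Udiff}) and (\ref{eq:rootU}).
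\end{pf}

\begin{pf}{Proof of Lemma \ref{lem:lower}}
We use the van Trees inequality (Gill and Levit 1995). Suppose that the scalar parameter of a regular model with Fisher information $I$ has a continuously differentiable prior density $f$ on a compact interval, vanishing at the endpoints. Then the Bayes mean squared error of any estimator is at least $\{E[I]+\int(f')^2/f\}^{-1}$.

Fix $\boldsymbol z\in(0,\infty)^m$ and $\varepsilon>0$. Let $\la_\ell=\tau z_\ell\xi_\ell$, where the $\xi_\ell$ are independent with such a density $f$ on $[1,1+\varepsilon]$ and $i_f=\int(f')^2/f<\infty$. On the support of this prior, $I_{\ell\ell}(\bla)\le I_{\ell\ell}(\boldsymbol z)/\tau$. Applying the inequality to $\la_\ell$ conditionally on the other coordinates, we get
\[
E\Big[\frac{(\delta_\ell-\la_\ell)^2}{\la_\ell}\Big]\ge\frac1{(1+\varepsilon)\{z_\ell I_{\ell\ell}(\boldsymbol z)+i_f/(\tau z_\ell)\}} .
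\]
Multiply by $w_\ell$, sum over $\ell$, and let $\tau\to\infty$ and then $\varepsilon\to0$. This proves the first inequality.

For the second, number the leaves so that $w_1\le\dots\le w_m$, and take $\la_\ell=\varepsilon^\ell$. As $\varepsilon\to0$, the ratio $\la_\ell/\la_v$ tends to one if $\ell$ is the first leaf of $\Lc_v$, and to zero for the other leaves of $\Lc_v$. The nodes whose first leaf is $\ell$ form a path from $\ell$ up to some node $v(\ell)$. Hence
\[
\frac1{\la_\ell I_{\ell\ell}(\bla)}\to\frac1{s_{v(\ell)}}=\frac1{r_\ell}-\sum_{\ell\prec v\preceq v(\ell)}\Big(\frac1{t_v}-\frac1{s_v}\Big).
\]
Each internal node $v$ lies on exactly one of these paths, and the leaf of that path has weight $\uw_v$. The weighted sum of the limits is therefore $M(\bw)$.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:minimax}}
By Lemma \ref{lem:lower}, only the upper bounds are needed. Let $M_v(\bw)$ be (\ref{eq:M}) for the subtree with root $v$, and put $C_v=s_vM_v(\bw)$. Then $C_\ell=w_\ell$ at a leaf, and at an internal node
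\begin{equation}\label{eq:C}
C_v=\frac{K_*}{p}+\uw_v,\qquad\text{where}\quad K_*=\sum_cC_c-\uw_v .
\end{equation}

For part (i), we prove by induction that
\begin{equation}\label{eq:ind2}
U_v(n)\le C_v,\qquad H_v(n)\le(C_v-\uw_v)n+C_v,\qquad b_v\text{ is nondecreasing}.
\end{equation}
At a leaf, $U_\ell=H_\ell=b_\ell=w_\ell$, so (\ref{eq:ind2}) holds. Assume it for the children of $v$. By (\ref{eq:Ub}), $b_*$ is nondecreasing with $b_*(0)=\beta_v\ge0$, and
\begin{equation}\label{eq:Ustar}
U_*(j)\le K_*+\uw_v .
\end{equation}
By (\ref{eq:H}),
\begin{align*}
H_*(j)&\le\sum_c\{(C_c-\uw_c)j\theta_c+C_c+(1-\theta_c)(jC_c-\beta_c)\}\\
&=(j+1)\sum_cC_c-j\sum_c\theta_c\uw_c-\sum_c(1-\theta_c)\beta_c\le(j+1)K_* ,
\end{align*}
because $\beta_c\ge\uw_c\ge\uw_v\ge0$ and $\sum_c(1-\theta_c)\ge1$. Thus $0\le h_*\le K_*$. By (\ref{eq:thin}), $b_v$ is nondecreasing and $h_v\le K_*/p=C_v-\uw_v$. This gives the last two assertions of (\ref{eq:ind2}).

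To bound $U_v$, let $n\ge1$. By (\ref{eq:thin}), (\ref{eq:T}) and (\ref{eq:b3}),
\[
pA_v(n)=E\Big[b_*(J-1)+\frac{nJ}{n+1}\nabla b_*(J-1)\Big]\ge E[A_*(J-1)],
\]
since $\nabla b_*\ge0$ and $nJ/(n+1)\ge(J-1)_+$. Now apply (\ref{eq:UH}) first with subscript $v$ and then with subscript $*$. Using $E[J]=(n+1)p$, the bound $h_*\le K_*$ and (\ref{eq:Ustar}), we obtain
\begin{align*}
pnU_v(n-1)&\le E\big[\{(n+1)h_*(J-1)-2A_*(J-1)+J\beta_v\}1(J\ge1)\big]\\
&=E\big[\{(n+1-J)h_*(J-1)+(J-1)U_*(J-2)\}1(J\ge1)\big]\\
&\le nK_*+\uw_vE[(J-1)_+]\\
&\le nK_*+np\,\uw_v=npC_v .
\end{align*}
This proves (\ref{eq:ind2}). By (\ref{eq:rootU}), $R_{\bw}(\blah^{\RR},\bla)\le C_o/s=M(\bw)$.

\medskip
For part (ii), take unit weights and put $K_v=C_v-1$. Then $K_\ell=0$, $K_o=K=sM-1$, and (\ref{eq:C}) reads $K_v=K_*/p$ with $K_*=a+\sum_cK_c$. We prove that
\begin{equation}\label{eq:ind3}
1-P_v(n)\le\frac{K_v}{n+1},\qquad \rho_v(n)\le\frac{K_v}{n+1}.
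\end{equation}
At a leaf all these quantities are zero. Assume (\ref{eq:ind3}) for the children of $v$. By (\ref{eq:P}), $1-P_*(j)\le K_*/(j+1)$. Since $B_c/(B_c+1)\le j/(j+1)$,
\[
E\Big[\frac{x_c^2}{\theta_c}\rho_c(B_c)\Big]\le\frac{K_c}{j+1}\,\frac{j^2}{(j+a)^2}.
\]
The variable $x_c\{1-P_c(B_c)\}$ is at most $K_cj/\{(j+1)(j+a)\}$, and it is nondecreasing in $B_c$ by Lemma \ref{lem:mono}. The covariance inequality therefore gives
\[
2E\Big[x_c\{1-P_c(B_c)\}\Big(1-\frac{x_c}{\theta_c}\Big)\Big]\le\frac{K_c}{j+1}\,\frac{2aj}{(j+a)^2}.
\]
As $j^2+2aj\le(j+a)^2$ and $a\ge1$, (\ref{eq:rho}) yields $\rho_*(j)\le K_*/(j+1)$. Applying $\Tc$ to $(j+1)\{1-P_*(j)\}$ and to $(j+1)\rho_*(j)$ proves (\ref{eq:ind3}).

Take $g(n)=n$ in (\ref{eq:root}). The last term has nonpositive expectation by Lemma \ref{lem:mono} and the covariance inequality. Hence
\[
sR(\blah,\bla)\le1+\frac K\mu E\Big[\frac{S^2}{S+1}\Big]<1+K=sM ,
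\]
which proves part (ii).
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:adm}}
Suppose that $R_{\bw}(\bde,\bla)\le R_{\bw}(\blah,\bla)$ for all $\bla$. We show that $\bde=\blah$. By Theorem \ref{thm:minimax}(ii), both risks are bounded. If a sample point $\x$ has $x_\ell=0$, its probability $f(\x|\bla)$ has a positive limit as $\la_\ell\to0$ with the other coordinates fixed. Boundedness of the risk therefore forces $\delta_\ell(\x)=0$.

For $i\ge1$, let
\[
\zeta_i(\mu)=\Big(1-\frac{\log(1+\mu)}{\log(1+i)}\Big)_+ .
\]
Let $\Pi_i$ be the finite prior measure obtained from $\pi=\zeta_i^2$. Let $g_i$ and $\blah^{(i)}$ be the corresponding function and estimator in (\ref{eq:bayes}). For functions $\boldsymbol\varphi$ with $\varphi_\ell(\x)=0$ whenever $x_\ell=0$, define the norm
\[
\|\boldsymbol\varphi\|_i^2=\sum_{\x}\sum_{\ell:x_\ell\ge1}w_\ell\varphi_\ell(\x)^2\int\frac{f(\x|\bla)}{\la_\ell}\,d\Pi_i .
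\]
By completing the square, the integrated risk of such an estimator $\boldsymbol\varphi$ exceeds that of $\blah^{(i)}$ by $\|\boldsymbol\varphi-\blah^{(i)}\|_i^2$. Thus $\|\bde-\blah^{(i)}\|_i\le\|\blah-\blah^{(i)}\|_i$. Since $\zeta_i\ge\zeta_1$,
\begin{equation}\label{eq:blyth}
\|\bde-\blah\|_1\le\|\bde-\blah\|_i\le2\|\blah-\blah^{(i)}\|_i .
\end{equation}

Put $\nu_i(n)=\int_0^\infty\mu^ne^{-\mu}\zeta_i^2\,d\mu$. The law of $\X$ given $S=n$ depends only on the $\theta_c$. Let $\bar f(\x|n)$ be its probability function averaged over their prior. If $\x$ has total $n$ and $x_\ell\ge1$, then
\[
\int\frac{f(\x|\bla)}{\la_\ell}\,d\Pi_i=\frac{s\,\nu_i(n-1)}{n!}\,\frac{\bar f(\x|n)}{\hat\theta_{\ell|o}(\x)} .
\]
Because $\sum_\ell\hat\theta_{\ell|o}\le1$, it follows that
\[
\|\blah-\blah^{(i)}\|_i^2\le\frac{\max_\ell w_\ell}{s}\sum_{n\ge1}\frac{\nu_i(n-1)}{n!}\{n-g_i(n)\}^2 .
\]
Integration by parts and the Cauchy--Schwarz inequality give
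\[
\nu_i(n-1)\{n-g_i(n)\}^2=\frac{4\big(\int_0^\infty\mu^ne^{-\mu}\zeta_i\zeta_i'\,d\mu\big)^2}{\nu_i(n-1)}\le4\int_0^\infty\mu^{n+1}e^{-\mu}(\zeta_i')^2\,d\mu .
\]
The sum over $n$ is therefore at most $4\int_0^\infty\mu(\zeta_i')^2d\mu\le4/\log(1+i)$, which tends to zero. By (\ref{eq:blyth}), $\bde=\blah$.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:proper}}
Condition (\ref{eq:eta}) implies $\eta<\gamma+1$, so the prior is proper. Here $g(n)=n-\phi(n)$ with $\phi(n)=\eta n/(n+\gamma)$. The sequences $\phi(n)$, $g(n)$ and $g(n)/(n+1)$ are nonnegative and nondecreasing. Put
\[
\xi=\frac{\eta}{S+\gamma+1},\qquad\bar\xi=E[\xi],\qquad y=\frac1{S+2}.
\]
We bound the three terms of (\ref{eq:root}). By the covariance inequality and (\ref{eq:hudson}),
\[
\frac{E[\{g(S)-\mu\}^2]}\mu\le1+\frac{E[\phi(S)^2]}\mu=1+E[(S+1)\xi^2]\le1+\eta^2E[y].
\]
By (\ref{eq:ind3}) and (\ref{eq:hudson}), the second term has expectation at most $KE[(1-y)(1-\xi)^2]$. For the third, $g(n)\{1-P_o(n)\}$ is nondecreasing by Lemma \ref{lem:mono}, and $E[1-g(S)/\mu]=\bar\xi$. Its expectation is thus at most
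\[
2K\bar\xi E\Big[\frac{g(S)}{S+1}\Big]\le2K\bar\xi E\Big[\frac{g(S+1)}{S+2}\Big]=2K\bar\xi E[(1-y)(1-\xi)].
\]
With $Z=(1-\xi)(1-\xi+2\bar\xi)$, we obtain
\begin{equation}\label{eq:pb}
sR(\blah^{(\eta,\gamma)},\bla)\le1+KE[Z]+E[y(\eta^2-KZ)].
\end{equation}
By (\ref{eq:eta}), $KZ\ge K\{1-\eta/(\gamma+1)\}^2\ge\eta^2$, so the last term is nonpositive. Moreover, $E[Z]=1+E[\xi^2]-2\bar\xi^2$, and
\begin{align*}
\frac{E[\xi^2]}{\eta^2}&\le E\Big[\frac1{(S+\gamma)(S+\gamma+1)}\Big]=\int_0^1u(1-u)^{\gamma-1}e^{-\mu u}\,du\\
&\le\frac1{(\mu+\gamma-1)^2}\le\frac2{(\mu+\gamma+1)^2}\le\frac{2\bar\xi^2}{\eta^2}.
\end{align*}
The last two steps use $\gamma\ge6$ and Jensen's inequality. Thus $E[Z]\le1$, and (\ref{eq:pb}) shows that the risk is at most $(1+K)/s=M$.

The estimator is the unique Bayes rule for a proper prior and has finite Bayes risk, so it is admissible. Finally, (\ref{eq:eta}) has a solution with $\eta>1$ and $\gamma\ge6$ whenever $K>1$, which holds in the cases stated.
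\end{pf}

\begin{pf}{Proof of Proposition \ref{prp:overlap}}
Let $e_1,\dots,e_m$ be the standard basis, $\Lambda=\mathrm{diag}(\la_1,\dots,\la_m)$, and $u_{ij}=(\sqrt{\la_i}\,e_i+\sqrt{\la_j}\,e_j)/\sqrt{\la_i+\la_j}$. The sum in the first assertion is the trace of the inverse of
\[
\Lambda^{1/2}I(\bla)\Lambda^{1/2}=\mathrm{Id}+r\sum_{i<j}u_{ij}u_{ij}^{\top}.
\]
We may assume that $\la_m$ is the smallest coordinate. The Gram matrix of $u_{1m},\dots,u_{m-1,m}$ is the sum of $\mathrm{diag}(\la_i/(\la_i+\la_m))_{i<m}$ and a positive semidefinite matrix, so its eigenvalues are at least $1/2$. Hence the displayed matrix has $m-1$ eigenvalues of at least $1+r/2$, and the remaining one is at least $1$. This proves the first assertion.

As in the proof of Theorem \ref{thm:adm}, an estimator with bounded risk has $\delta_i=0$ whenever $X_i=0$. At $\bla=(1,\dots,1)$, its risk is therefore at least $\sum_i\Pr(X_i=0)=m/e$.
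\end{pf}

\subsection{Additional results}

Some condition on the exposures is needed in Theorem \ref{thm:dom}(i), although none beyond (\ref{eq:A}) is needed for minimaxity or admissibility.

\begin{prp}\label{prp:sharp}
Fix $s>8$. Let the root have $k$ children, each having two leaves as children. Let $r_o=0$, let $r_c=s-1$ for the children of the root, and let $r_\ell=1$ for the leaves, so that $\omega_c=2/s<1/4$. Then, for unit weights and all sufficiently large $k$, $\blah$ does not dominate $\blah^{\ML}$.
\end{prp}

\begin{pf}{Proof}
Take $\la_c=k/s$ for one child of the root and $\la_c=k^{-2}$ for the others. The ML estimator treats the groups separately. By (\ref{eq:hudson}), group $c$ contributes
\[
s^{-1}E[(S_c+1)\check Q_c(S_c+1)-2S_c\check P_c(S_c)+S_c]
\]
to its risk. With $p=1/s$, we have $\check P_c(n)=1-q^n$ and
\[
\check Q_c(n)=E[(1+1/B)1(B\ge1)]\le1+2s/(n+1).
\]
The contribution is thus bounded in $\la_c$, and it tends to $\check Q_c(1)/s=2/s^2$ as $\la_c\to0$. Hence $R(\blah^{\ML},\bla)/k\to2/s^2$ as $k\to\infty$.

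Let $\hat\la_c$ be the sum of the two components of $\blah$ in the large group. By the Cauchy--Schwarz inequality, the loss of $\blah$ is at least $(\hat\la_c-\la_c)^2/\la_c$. Also,
\[
\frac{\hat\la_c}{\la_c}\le\frac{S_o^2}{k(S_o+k-1)}\to\frac12
\]
in probability, because $S_o/k\to1$ in probability. By Fatou's lemma, $\liminf_k R(\blah,\bla)/k\ge1/(4s)$, which exceeds $2/s^2$.
\end{pf}

\end{document}
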